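# How the existence of a limit distribution of the nearest neighbour density estimator depends on the norm: the sharp exponent in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest neighbour density estimator is consistent at almost every point, whatever the density and whatever the norm used to rank the neighbours. Its convergence in law is more delicate. Berlinet and Servien characterized it for the Euclidean norm, under an expansion of small ball probabilities. We ask how much of it survives a change of norm, and we answer in the plane for $k_n=\lfloor n^\beta\rfloor$ neighbours, $0<\beta<1$. For every density, at almost every point where the density is positive and the Euclidean statistic has a limit distribution, the statistic built on any other norm is asymptotically standard normal for all exponents below $\beta/(3-\beta)$. This bound cannot be raised, even for continuous densities on a square. A mere change of unit on one axis can destroy the limit distribution almost everywhere. There is no converse: the supremum norm may admit every exponent while the Euclidean norm admits none.

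**Keywords:** Asymptotic normality; nearest neighbour estimator; choice of norm; small ball probability; differentiation of integrals.

**AMS Subject Classification:** 62G07; 62G20; 42B25

## 1. Introduction

The nearest neighbour density estimator goes back to Loftsgaarden and Quesenberry [11]. Its asymptotic normality was obtained for smooth densities by Moore and Yackel [13] and by Mack [12]. Berlinet and Levallois [2] replaced smoothness by a condition on the probabilities of small balls. Berlinet and Servien [3] then used the regularity index of Beirlant, Berlinet and Biau [1] to find the exact range of numbers of neighbours for which a limit distribution exists.

Smoothness does not depend on the norm, but a condition on balls does. This raises a question which does not arise under the classical hypotheses. If the Euclidean estimator has a limit distribution at the points of some set, does the estimator built on another norm have one at almost all of these points?

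The choice of the norm has been studied for smooth densities, as a way of reducing the mean square error (Fukunaga and Hostetler [7], Terrell and Scott [16]). In real analysis, the closest results we know are those of Stein and Zygmund [15], which pass from symmetric to unsymmetric regularity almost everywhere on a measurable set, and comparisons of differentiation bases such as that of Hirayama and Karagulyan [8]. The former assume bounds on differences of the function, and the latter concern convergence without a rate. We know of no earlier result transferring a rate from discs to other shapes on an arbitrary measurable set.

In Section 2 we prove such a transfer in the plane, for every density, with an explicit loss in the exponent. In Section 3 we show that this loss is exact and that the Euclidean and supremum norms cannot be exchanged.

## 2. Definitions and results

Let $(X_n)_{n\ge1}$ be independent random vectors in $\mathbb R^2$ with law $\mu$ and Borel density $f$. We write $|z|$ for the Euclidean norm, $|K|$ for area and $z^\perp$ for the rotation of $z$ by $\pi/2$. For a norm $N$, let $B_N(x,t)$ be the closed ball and $R_n^N(x)$ the distance from $x$ to its $k_n$-th nearest neighbour among $X_1,\dots,X_n$. Put
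$$
f^N_{k_n}(x)=\frac{k_n}{n\,|B_N(x,R^N_n(x))|},\qquad 
e_N(x,t)=\frac{\mu(B_N(x,t))}{|B_N(x,t)|}-f(x),
$$
and, when $f(x)>0$,
$$
T_n^N(x)=\sqrt{k_n}\,\frac{f^N_{k_n}(x)-f(x)}{f(x)} .
$$
The letter $N$ is omitted for the Euclidean norm and replaced by $\infty$ for the supremum norm. A norm is *elliptic* if it comes from a scalar product. We always assume
$$
k_n\to\infty\quad\text{and}\quad k_n/n\to0. \tag{1}
$$

### 2.1. Known conditions for the Euclidean norm

Following [1], $\mu$ has regularity index $\alpha_x>0$ at $x$ if
$$
e(x,t)=C_xt^{\alpha_x}+o(t^{\alpha_x})\quad(t\to0),\qquad C_x\ne0. \tag{2}
$$
In the plane, the result of Berlinet and Servien [3] reads as follows.

**Theorem 2.1.** *Assume (1), (2) and $f(x)>0$. Then $T_n(x)$ has a limit distribution exactly when $k_n^{1+1/\alpha_x}/n$ has a finite limit. This distribution is gaussian with variance one.*

Thus the index $2$ allows $k_n=\lfloor n^{\beta}\rfloor$ for $\beta\le2/3$. At an individual point such a result says nothing about other norms. If $f=c(1+\cos4\vartheta)$ in polar coordinates near the origin and $f(0)=c$, then $e(0,t)=0$ for small $t$, whereas $e_\infty(0,t)$ is a non-zero constant. A comparison of norms must therefore allow an exceptional null set.

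### 2.2. Main results

**Theorem 2.2.** *Let $f$ be any density on $\mathbb R^2$. The following holds at almost every $x$ with $f(x)>0$. Suppose that, for some $\beta\in(0,1)$, the Euclidean statistic $T_n(x)$ with $k_n=\lfloor n^\beta\rfloor$ converges in distribution, or is merely tight. Then, for every norm $N$, $T_n^N(x)$ tends in distribution to $\mathcal N(0,1)$ whenever $k_n\to\infty$ and*
$$
k_n=O(n^{\beta'})\quad\text{for some}\quad \beta'<\frac{\beta}{3-\beta}.
$$

This follows from a theorem on the differentiation of integrals.

**Theorem 2.3.** *Let $f$ be any density on $\mathbb R^2$ and let $\alpha>0$. At almost every $x$ such that $e(x,t)=O(t^\alpha)$ as $t\to0$, we have, for all $0<\gamma<\alpha/(\alpha+3)$,*
$$
\sup\big\{\,\big|\mu(K)-f(x)|K|\big|\ :\ K\subset B(x,r)\text{ convex}\big\}=O(r^{2+\gamma})\qquad(r\to0).
$$

The next result shows that the exponents in these two theorems cannot be raised.

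**Theorem 2.4.** *For each $\beta\in(0,1)$ there is a positive continuous density on $[0,1]^2$ such that, at almost every $x$ of the square:*

*(i) $T_n(x)$ tends in distribution to $\mathcal N(0,1)$ for $k_n=\lfloor n^\beta\rfloor$;*

*(ii) $T^\infty_n(x)$ is not tight for $k_n=\lfloor n^{\beta'}\rfloor$ if $\beta/(3-\beta)<\beta'<1$;*

*(iii) for every elliptic norm $N$ not proportional to the Euclidean norm, $T^N_n(x)$ is not tight for $k_n=\lfloor n^{\beta'}\rfloor$ if $3\beta/(6-\beta)<\beta'<1$.*

Both (ii) and (iii) apply to $\beta'=\beta$. Finally, the Euclidean norm in the hypothesis of Theorem 2.2 cannot be replaced by the supremum norm, whatever loss of exponent one accepts.

**Theorem 2.5.** *There is a positive continuous density on $[0,1]^2$ such that, at almost every $x$ of the square, $T_n^\infty(x)$ tends in distribution to $\mathcal N(0,1)$ for every sequence satisfying (1), while $T_n(x)$ is tight for no sequence $k_n=\lfloor n^\beta\rfloor$, $0<\beta<1$.*

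### 2.3. Proofs

The positive constants $c,C$ may change from line to line.

**Proof of Theorem 2.2.** Discard the null sets of Theorem 2.3 for all rational exponents. By Lemma 2.6(b) below, $e(x,t)=O(t^\alpha)$ with $\alpha=\beta/(1-\beta)$. Hence $e_N(x,t)=o(t^\gamma)$ for every norm and every $\gamma<\alpha/(\alpha+3)=\beta/(3-2\beta)$. We may take $\gamma=\beta'/(1-\beta')$, and Lemma 2.6(a) gives the result. □

Part (a) of the next lemma is a variant of the sufficient condition of Berlinet and Levallois [2].

**Lemma 2.6.** *Assume (1) and $f(x)>0$. Let $0<\beta<1$ and $\alpha=\beta/(1-\beta)$.*

*(a) If $e_N(x,t)=o(t^\alpha)$ and $k_n=O(n^\beta)$, or if $e_N(x,t)=0$ for all small $t$, then $T_n^N(x)$ tends in distribution to $\mathcal N(0,1)$.*

*(b) If $T_n^N(x)$ is tight for $k_n=\lfloor n^\beta\rfloor$, then $e_N(x,t)=O(t^\alpha)$.*

**Proof.** Write $k=k_n$. Let $F(s)$ be the probability of the $N$-ball with centre $x$ and area $s$, and let
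$$s_n(z)=\frac{k}{nf(x)(1+z/\sqrt k)}.$$
For large $n$, $T_n^N(x)\ge z$ means that the ball of area $s_n(z)$ contains at least $k$ observations. Their number is binomial with mean $nF(s_n(z))$.

In case (a) this mean is $k-z\sqrt k+o(\sqrt k)$ and the variance is equivalent to $k$. The central limit theorem applies.

In case (b), choose $z$ such that $P(T_n^N(x)\ge z)\le1/4$ and $P(T_n^N(x)\ge-z)\ge3/4$ for large $n$. By Chebyshev's inequality,
$$nF(s_n(z))\le k+C\sqrt k,\qquad nF(s_n(-z))\ge k-C\sqrt k.$$
Now $s_n(\pm z)=n^{\beta-1}(1+O(n^{-\beta/2}))/f(x)$. Every small $s$ therefore lies between two consecutive terms of each sequence, with ratio $1+O(s^{\alpha/2})$. As $F$ is monotone, $F(s)=sf(x)(1+O(s^{\alpha/2}))$. □

We turn to Theorem 2.3. Its points are covered by the Borel sets, indexed by integers $M$,
$$
E=\big\{x:\ |x|\le M,\ |\mu(B(x,t))-\pi t^2f(x)|\le Mt^{2+\alpha}\text{ for all }t>0\big\}.
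$$
We fix one of them. If $H(|z|)$ is a Schwartz function and $x\in E$, integration by parts in the radius gives
$$
\Big|\int\lambda^2H(\lambda|z-x|)\,d\mu(z)-f(x)\int H(|z|)\,dz\Big|\le M\lambda^{-\alpha}\int_0^\infty|H'(s)|s^{2+\alpha}ds. \tag{3}
$$

Let $\varphi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\psi(u)=\varphi(u)-\varphi(4u)$ is supported in $[1/4,2]$. Let $\Phi_\lambda$ have Fourier transform $\varphi(|\xi|/\lambda)$. In the rest of this section $\lambda\in\{4,16,64,\dots\}$, and
$$
g_\lambda(y)=(\Phi_\lambda-\Phi_{\lambda/4})*\mu(y)=\frac1{4\pi^2}\int e^{iy\cdot\xi}\,\hat\mu(\xi)\,\psi(|\xi|/\lambda)\,d\xi .
$$
The central estimate is of two-microlocal type (see Jaffard [9] for this notion).

**Lemma 2.7.** *For almost every $x\in E$ and every $\varepsilon>0$ there is $C$ such that*
$$
|g_\lambda(y)|\le C\lambda^{\varepsilon-\alpha}(1+\lambda|y-x|)^{3+2\alpha}\qquad\text{for all }y\text{ and }\lambda. \tag{4}
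$$

**Proof of Theorem 2.3.** Let $x$ satisfy (4), and choose $\varepsilon$ with $\gamma(3+\alpha)+2\varepsilon<\alpha$. Put $s=r^{1+\gamma}$ and take a power of four $\lambda_0\in[1/r,4/r)$. Let $\varrho_s=s^{-2}\varrho(\cdot/s)$, where $\varrho$ is a smooth density on the unit disc. For a convex $K\subset B(x,2r)$, set $\chi=1_K*\varrho_s$. Then
$$
\int\chi\,d\mu-f(x)|K|=\int\chi\,(\Phi_{\lambda_0}*\mu-f(x))+\sum_{\lambda>\lambda_0}\int\chi g_\lambda. \tag{5}
$$
Write $g_\lambda=\Psi_\lambda*g_\lambda$, where $\Psi_\lambda=\lambda^2\Psi(\lambda\,\cdot)$ and $\hat\Psi$ is smooth, radial and compactly supported away from $0$.

By (4), $|\nabla g_\lambda|\le C\lambda^{1+\varepsilon-\alpha}\le C\lambda^{1-\gamma}$ on $B(x,3r)$ for $\lambda\le\lambda_0$. Hence $\Phi_{\lambda_0}*\mu$ oscillates by $O(r^\gamma)$ on this disc. By (3), its value at $x$ is $f(x)+O(r^\alpha)$. The first term of (5) is thus $O(r^{2+\gamma})$.

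For every $p$, the kernel $\Psi_\lambda*\varrho_s$ is bounded by $C\lambda^2(1+\lambda s)^{-p}(1+\lambda|z|)^{-p-2}$, and its integral is zero. So
$$
|\Psi_\lambda*\chi(y)|\le C(1+\lambda s)^{-p}\,(1+\lambda\operatorname{dist}(y,\partial K))^{-p}.
$$
The $t$-neighbourhood of $\partial K$ has area $O(rt+t^2)$. By (4), the sum in (5) is therefore at most
$$
C\sum_{\lambda>\lambda_0}(1+\lambda s)^{-p}\,\frac r\lambda\,\lambda^{\varepsilon-\alpha}(\lambda r)^{3+2\alpha}\le Cs^{-2-\alpha-\varepsilon}r^{4+2\alpha}\le Cr^{2+\gamma}.
$$

Finally, let $K\subset B(x,r)$ be convex. Its inner and outer parallel sets $K^-,K^+$ at distance $s$ are convex, $|K^+\setminus K^-|=O(rs)$, and $1_{K^-}*\varrho_s\le1_K\le1_{K^+}*\varrho_s$ almost everywhere. Applying the estimate of (5) to $K^\pm$ gives the result. □

Lemma 2.7 rests on two further lemmas. The first shows that the part of $g_\lambda$ oscillating in a given direction is small at $y$, provided a thin tube through $y$ in that direction lies mostly in $E$. The second shows that enough such tubes exist.

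Fix $y$ and $\lambda$. For $|v|\ge1/2$ and smooth $a$ supported in $[1/4,2]$, put
$$
U(v,a)=\frac1{4\pi^2}\int e^{iy\cdot\xi}\,\hat\mu(\xi)\,a(|\xi|/\lambda)\,e^{(v\cdot\xi-|v||\xi|)/\lambda}\,d\xi .
$$
Let $\|a\|$ be the $C^{p_0}$ norm, where $p_0=\lceil\alpha\rceil+3$. With independent standard Cauchy variables $S_\pm$, define
$$
v_\pm=\tfrac12\big(v\pm|v|^{-1/2}v^\perp\big),\qquad \omega(v)=P\big(y+(S_+v_++S_-v_-)/\lambda\notin E\big).
$$
The next proof uses the classical analyticity of functions with spectrum in a convex cone. Jaye and Sethi [10] use a related uniqueness property for observability from measurable sets.

**Lemma 2.8.** *With $C$ depending only on $\alpha$ and $M$,*
$$|U(v,a)|\le C\|a\|\,|v|^{3/2+\alpha}\,\lambda^{-\alpha+(2+\alpha)\omega(v)}.$$

**Proof.** We have $|v_\pm|=\frac12(|v|^2+|v|)^{1/2}$, so $b=|v_+|+|v_-|-|v|$ lies in $[0,1/2]$. Put $\tilde a(u)=a(u)e^{bu}$ and
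$$
F(z_+,z_-)=\frac1{4\pi^2}\int e^{iy\cdot\xi}\hat\mu(\xi)\,\tilde a(|\xi|/\lambda)\prod_\pm e^{z_\pm(v_\pm\cdot\xi-|v_\pm||\xi|)/\lambda}\,d\xi .
$$
This function is entire, $F(1,1)=U(v,a)$, and $|F|\le C\|a\|\lambda^2$ when $\Re z_\pm\ge0$. The Poisson inequality for the logarithm of a bounded holomorphic function in a half-plane, applied in each variable, gives
$$
\log|F(1,1)|\le\mathbb E\log|F(iS_+,iS_-)|. \tag{6}
$$

For real $s_\pm$, put $x'=y+(s_+v_++s_-v_-)/\lambda$ and $t=(s_++s_-)|v_+|$. Then
$$F(is_+,is_-)=\int\lambda^2H(\lambda|z-x'|)\,d\mu(z),$$
where $H(|z|)$ has Fourier transform $\tilde a(|\xi|)e^{-it|\xi|}$. This kernel has integral zero, and
$$
H'(s)=-\frac1{2\pi}\int\tilde a(u)e^{-itu}J_1(su)\,u^2du .
$$
The Bessel function has the form $J_1(u)=\sum_\pm e^{\pm iu}c_\pm(u)$ with $|c_\pm^{(k)}(u)|\le C_k(1+u)^{-1/2-k}$. Integrating by parts, we get
$$|H'(s)|\le C\|a\|(1+s)^{-1/2}(1+|s-|t||)^{-p_0}.$$
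If $x'\in E$, (3) now gives
$$
|F(is_+,is_-)|\le C\|a\|\lambda^{-\alpha}(1+|t|)^{3/2+\alpha}.
$$
Use this bound in (6) when $x'\in E$, and the bound $C\|a\|\lambda^2$ otherwise. Since $\mathbb E\log(1+|t|)\le\log|v|+C$, the lemma follows. □

Give the unit circle $\mathbb S$ total length one and divide it into dyadic arcs. For such an arc $I$, with midpoint $\theta_I$ and length $|I|$, put
$$
q_I(\xi)=(\xi\cdot\theta_I)^2+|I|^2(\xi\cdot\theta_I^\perp)^2 .
$$
Let $A_{R,I}$ be the operator with Fourier multiplier $e^{-R^2q_I}$. It is a gaussian average over a tube of length $R$ and width $R|I|$. Below, $r$ and $R$ are integer powers of four. For $R\ge1/\lambda$ and $\sigma\in\mathbb S$, let $I_R(\sigma)$ be the dyadic arc of length $(\lambda R)^{-1/2}$ containing $\sigma$. Let $h=1_E$.

The next proof follows the Fourier approach to directional maximal functions of Nagel, Stein and Wainger [14]. Its first step is a close relative of the logarithmic bounds of Córdoba [4] and Demeter [6], and uses Cotlar's device [5] for partial sums.

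**Lemma 2.9.** *Let $0<\varepsilon<1/2$. For almost every $x\in E$ there are numbers $\delta_\lambda\to0$ such that the following holds for large $\lambda$. Let $1/\lambda\le r\le\rho\le\lambda^{-2\varepsilon}$ and $|y-x|\le r$. Then there is a set $\Sigma\subset\mathbb S$ of length at most $\lambda^\varepsilon r/\rho$, empty if $\rho\ge\lambda r^2$, such that*
$$
\sum_{\rho\le R<\lambda^\varepsilon\rho}\big(1-A_{R,I_R(\sigma)}h(y)\big)\le\delta_\lambda\log\lambda\qquad\text{for all }\sigma\notin\Sigma .
$$

**Proof.** Let $I'$ be the parent of $I$. Put $D_{R,I}=A_{R,I}-A_{R,I'}$ and $w_I=|I||\xi|/\sqrt{q_I}$. We have $q_{I'}\asymp q_I$ and $|q_I-q_{I'}|\le Cw_Iq_I$. Hence the multiplier $d_{R,I}$ of $D_{R,I}$ satisfies
$$
|d_{R,I}|\le Cw_I\,R^2q_I\,e^{-cR^2q_I},\qquad\text{with}\quad\sum_{|I|=2^{-m}}w_I^2\le C\sum_{k\ge0}\frac1{1+k^2}\le C. \tag{7}
$$

*Step 1: sums over scales.* Let $L=4^{2^n}$ and let $\mathcal R$ be the set of powers of four in $[L^{-2},L^{-\varepsilon}]$. Define
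$$
V_{n,m}h=\max_{|I|=2^{-m}}\ \max_{\mathcal J}\Big|\sum_{R\in\mathcal J}D_{R,I}h\Big|,
$$
where $\mathcal J$ runs over the intervals of $\mathcal R$.

The multiplier of $D_I=\sum_{R\in\mathcal R}D_{R,I}$ is bounded by $Cw_I$. With sums restricted to $\mathcal R$,
$$
\sum_{R'\ge R}D_{R',I}-A_{R,I}D_I=(1-A_{R,I})\sum_{R'\ge R}D_{R',I}-A_{R,I}\sum_{R'<R}D_{R',I}.
$$
The multiplier on the right again obeys the first bound in (7). Its squares therefore sum over $R$ to at most $Cw_I^2$. The operator $\sup_R|A_{R,I}\,\cdot|$ is bounded on $L^2$ uniformly in $I$, by the Hardy–Littlewood theorem and a linear change of variables. Summing squares over $I$, we obtain $\|V_{n,m}h\|_2\le C\|h\|_2$. This holds for any function of $L^2$ in place of $h$.

Let $\hat h_n$ be the restriction of $\hat h$ to $L^{\varepsilon/2}\le|\xi|\le L^4$. These annuli have bounded overlap as $n$ varies. Outside the annulus, for $R\in\mathcal R$ and $|I|\ge1/L$, we have $R^2q_I\le L^{-\varepsilon}$ or $R^2q_I\ge L^2$. So (7) gives
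$$
\|V_{n,m}h\|_2\le C\|h_n\|_2+CL^{-\varepsilon}\log L\qquad(2^m\le L).
$$
The right side is square summable in $n$. Consequently, for almost every $x$,
$$
\frac1{\log L}\sum_{2\le2^m\le L}V_{n,m}h(x)\longrightarrow0. \tag{8}
$$

*Step 2: wide tubes.* Let $x$ be a density point of $E$ satisfying (8), and choose $n$ with $L\le\lambda<L^2$. The set $\mathcal W=\{R:\rho\le R<\lambda^\varepsilon\rho\}$ is contained in $\mathcal R$. Let $I_R^*\supset I_R(\sigma)$ be the dyadic arc of length $\max\{(\lambda R)^{-1/2},r/R\}$.

Expand $A_{R,I_R^*}-A_{R,\mathbb S}$ as a sum of operators $D_{R,I}$ over arcs containing $\sigma$. Since $|I_R^*|$ decreases with $R$, each arc occurs for an interval of values of $R$. By (8) and the density property,
$$
\sum_{R\in\mathcal W}\big(1-A_{R,I_R^*}h(x)\big)=o(\log\lambda), \tag{9}
$$
uniformly in $r,\rho,\sigma$.

As $|y-x|\le R|I_R^*|$, the likelihood ratio of the two gaussian laws centred at $y$ and at $x$ has bounded second moment. By the Cauchy–Schwarz inequality,
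$$1-A_{R,I_R^*}h(y)\le C\big(1-A_{R,I_R^*}h(x)\big)^{1/2}.$$
Thus (9) also holds at $y$, uniformly.

*Step 3: narrow tubes.* Suppose $R2^{-m}<r\le R$ and $|I|=2^{-m}$. A disc of radius $r$ is covered by $O(r2^m/R)$ rectangles of size $R\times R2^{-m}$ directed along $\theta_I$. On each of them use the rescaled form of
$$\sup_{[0,1]^2}|H|^2\le C\sum_{i,j\in\{0,1\}}\int_{[0,1]^2}|\partial_1^i\partial_2^jH|^2.$$
The rescaled derivatives multiply $|d_{R,I}|$ by at most $1+R^2q_I$. By Plancherel's theorem and (7),
$$
\int\sum_{|I|=2^{-m}}\ \sup_{|y-x|\le r}|D_{R,I}h(y)|^2\,dx\le C\,r2^m/R .
$$
For each $\lambda$ there are $O(\log^3\lambda)$ such triples $(r,R,m)$ with $1/\lambda\le r\le R\le1$ and $2^m\le\lambda$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $x$ and large $\lambda$, the integrand is at most $\lambda^{\varepsilon/2}r2^m/R$ for all of them.

Let $\Sigma$ be the union of the arcs $I$ such that, for some $R\in\mathcal W$,
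$$(\lambda R)^{-1/2}\le|I|<r/R\quad\text{and}\quad|D_{R,I}h(y)|>(\log\lambda)^{-2}.$$
This set is empty if $\rho\ge\lambda r^2$. Each pair $(R,m)$ contributes a length at most $\lambda^{\varepsilon/2}(\log\lambda)^4r/R$, so $\Sigma$ has length at most $\lambda^\varepsilon r/\rho$ for large $\lambda$. For $\sigma\notin\Sigma$, telescoping gives
$$|A_{R,I_R(\sigma)}h(y)-A_{R,I_R^*}h(y)|\le C/\log\lambda.$$
Together with Step 2, this proves the lemma. □

It remains to express $g_\lambda(y)$ through quantities $U(v,a)$ with small $\omega(v)$. We do this by a stopping rule.

**Proof of Lemma 2.7.** Fix a rational $\varepsilon>0$ with $2\varepsilon<1/(1+2\alpha)$, and let $x$ satisfy Lemma 2.9. It suffices to prove (4) for large $\lambda$, with $(6+2\alpha)\varepsilon$ in place of $\varepsilon$. Let $r$ be the least power of four not smaller than $\max\{|y-x|,1/\lambda\}$, and put $\Lambda=\lambda r$.

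Since $\mu(B(x,t))\le Ct^2$ for all $t$, we have $|g_\lambda(y)|\le C\Lambda^2$. This implies (4) if $\Lambda^{1+2\alpha}\ge\lambda^\alpha$. We therefore assume $\Lambda^{1+2\alpha}<\lambda^\alpha$.

Let $Q\ge4$ be a power of four, to be chosen, and put $\kappa_j=Q^j$. Let $j_*$ be the first index with $\kappa_{j_*}\ge\lambda^\varepsilon\Lambda^2$. For large $\lambda$ we have $\kappa_{j_*}\le\lambda^{1-\varepsilon}$. For $\theta_0,\dots,\theta_{j_*}\in\mathbb S$ put
$$v_j=\sum_{i\le j}\kappa_i\theta_i,\qquad\text{so that}\quad\kappa_j/2\le|v_j|\le2\kappa_j.$$
Let $\tau$ be the first $j<j_*$ with $\omega(v_j)\le\varepsilon$, and let $\tau=j_*$ if there is none.

*Step 1: an exact decomposition.* Let $\mathcal I(t)=\int_{\mathbb S}e^{t\,\theta\cdot\sigma}d\theta$, $\sigma\in\mathbb S$, be the modified Bessel function of order zero, and let $G(t)=e^t/\mathcal I(t)$. Its standard asymptotics give $G(t)\asymp t^{1/2}$ and $|G^{(k)}(t)|\le C_kt^{1/2-k}$ for $t\ge1/16$.

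For $\zeta\in\mathbb R^2$, let $P_\zeta$ make the $\theta_i$ independent with densities $e^{\kappa_i\theta\cdot\zeta}/\mathcal I(\kappa_i|\zeta|)$. The density of $(\theta_0,\dots,\theta_j)$ is
$$
e^{v_j\cdot\zeta-|v_j||\zeta|}\,\ell_j(|\zeta|),\qquad \ell_j(u)=e^{-b_ju}\prod_{i\le j}G(\kappa_iu),\qquad b_j=\sum_{i\le j}\kappa_i-|v_j|\ge0. \tag{10}
$$
Insert the identity $\sum_jP_{\xi/\lambda}(\tau=j)=1$ in the Fourier integral defining $g_\lambda$. Since $\tau$ is a stopping time, we get
$$
g_\lambda(y)=\sum_{j\le j_*}\int_{\{\tau=j\}}U(v_j,\psi\ell_j)\,d\theta_0\cdots d\theta_j .
$$

For $u\ge1/4$ we have $b_j^ke^{-b_ju}\le C_ke^{-b_j/8}$. Leibniz's rule then gives $\|\psi\ell_j\|\le C_0^{\,j+1}\ell_j(1/8)$, with $C_0\ge1$ independent of $Q$. Choose $Q$ with $C_0\le Q^\varepsilon$, so that $C_0^{\,j_*}\le\lambda^\varepsilon$.

Let $\mathbb P$ be the law under which $\sigma$ is uniform on $\mathbb S$ and, given $\sigma$, the $\theta_i$ have law $P_{\sigma/8}$. By (10), the density of $(\theta_0,\dots,\theta_j)$ under $\mathbb P$ is $\ell_j(1/8)/G(|v_j|/8)$. Lemma 2.8 now yields
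$$
|g_\lambda(y)|\le C\lambda^{-\alpha+(3+\alpha)\varepsilon}\sum_{j<j_*}\kappa_j^{2+\alpha}\,\mathbb P(\tau=j)+C\lambda^{5+\alpha}\,\mathbb P(\tau=j_*). \tag{11}
$$

*Step 2: the vectors $v_j$ follow $\sigma$.* Put $Z_i=\kappa_i^{1/2}\theta_i\cdot\sigma^\perp$ and
$$Y_j=\kappa_j^{-1/2}v_j\cdot\sigma^\perp=\sum_{i\le j}Q^{-(j-i)/2}Z_i.$$
Young's inequality gives $\sum Y_j^2\le4\sum Z_i^2$. Given $\sigma$, the $Z_i$ are independent. Since $\sin^2\vartheta\le2(1-\cos\vartheta)$,
$$\mathbb E\big(e^{Z_i^2/32}\mid\sigma\big)\le G(\kappa_i/8)/G(\kappa_i/16)\le C.$$
Hence, for a large constant $K_0$, we have $\sum Y_j^2\le K_0\log\lambda$ outside an event $\Omega$ of probability at most $\lambda^{-5-2\alpha}$. Choose $K_1$ so that, outside $\Omega$, at most $\varepsilon\log\lambda/(4\log Q)$ indices satisfy $|Y_i|>K_1$.

Let $R_i=\kappa_i/\lambda$ and $I=I_{R_i}(\sigma)$. We claim that, for some $\delta>0$ depending only on $\varepsilon$ and $K_1$,
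$$
|Y_i|\le K_1\ \text{ and }\ 1-A_{R_i,I}h(y)\le\delta\quad\Longrightarrow\quad\omega(v_i)\le\varepsilon. \tag{12}
$$
Use coordinates centred at $y$, with unit $R_i$ along $\theta_I$ and unit $R_i\kappa_i^{-1/2}$ along $\theta_I^\perp$. The gaussian law becomes a fixed one. The vectors $(v_i)_\pm/\lambda$ become bounded in terms of $K_1$, and their determinant has modulus $\frac12(|v_i|/\kappa_i)^{3/2}\ge c$. The laws defining $\omega(v_i)$ are thus uniformly tight and have uniformly bounded densities. They are therefore uniformly absolutely continuous with respect to the gaussian law, which proves (12).

*Step 3: the tail of $\tau$.* Let $j\le j_*$ and $\kappa_j\ge\lambda^\varepsilon\Lambda$. Apply Lemma 2.9 with $\rho=\lambda^{-1-\varepsilon}\kappa_j$, which lies in $[r,\lambda^{-2\varepsilon}]$.

For large $\lambda$, the interval $[\rho,\lambda^\varepsilon\rho)$ contains at least $\varepsilon\log\lambda/(2\log Q)$ scales $R_i$, all with $0\le i<j$. If $\sigma\notin\Sigma$, at most $\delta_\lambda\delta^{-1}\log\lambda$ of them violate the second condition in (12). If moreover $\Omega$ does not occur, one of them satisfies both conditions, and so $\tau<j$. We conclude that
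$$
\mathbb P(\tau\ge j)\le\lambda^{2\varepsilon}\Lambda/\kappa_j+\lambda^{-5-2\alpha}\le2\lambda^{2\varepsilon}\Lambda/\kappa_j.
$$
This bound is trivial when $\kappa_j<\lambda^\varepsilon\Lambda$. For $j=j_*$ we have $\rho\ge\lambda r^2$, so $\Sigma$ is empty and $\mathbb P(\tau=j_*)\le\lambda^{-5-2\alpha}$. Substituting in (11),
$$
|g_\lambda(y)|\le C\lambda^{-\alpha+(5+\alpha)\varepsilon}\Lambda\sum_{j<j_*}\kappa_j^{1+\alpha}+C\lambda^{-\alpha}\le C\lambda^{-\alpha+(6+2\alpha)\varepsilon}\Lambda^{3+2\alpha}.\qquad\square
$$

## 3. Two examples

Both densities are sums of oscillations which one norm detects and the other misses. We write $\mathcal M_t^Nb(x)$ for the mean of $b$ over $B_N(x,t)$.

**Proof of Theorem 2.4.** Put $\alpha=\beta/(1-\beta)$ and $\gamma_*=\alpha/(\alpha+3)$. Fix $\gamma\in(\gamma_*,1)$ and $\delta\in(0,1/4)$. Let $\chi$ be smooth and $1$-periodic, with values in $[0,1]$, equal to $1$ near $\mathbb Z$ and to $0$ at distance at least $\delta$ from $\mathbb Z$. For small $r>0$ put
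$$
\lambda=r^{-1-\gamma},\qquad b(y)=\cos(\lambda y_1)\,\chi(y_2/r).
$$
Call $x$ *good* if $\operatorname{dist}(x_2/r,\mathbb Z)\ge2\delta$ and $|\cos\lambda x_1|\ge\delta$. The other points occupy an area $O(\delta)$ in any unit square. If $x$ is good, $b$ vanishes on $B(x,\delta r)$. The next three estimates hold as $r\to0$, uniformly over good points.

*Discs.* We claim that
$$
\sup_{t>0}t^{-\alpha}|\mathcal M_tb(x)|\to0. \tag{13}
$$
Only $t\ge\delta r$ matters. Integrating first in $y_1$ gives
$$
\mathcal M_tb(x)=\frac{\cos\lambda x_1}{\pi\lambda t}\int_0^{2\pi}\chi\Big(\frac{x_2+t\sin\vartheta}r\Big)\sin(\lambda t\cos\vartheta)\cos\vartheta\,d\vartheta .
$$
The integrand vanishes unless $|\sin\vartheta|\ge\delta r/t$, and the $k$-th derivative of the factor containing $\chi$ is $O((t/r)^k)$. Each integration by parts thus gains a factor $O(t/(\lambda r^2))$. For fixed $\eta>0$ and $t\le r^{1-\gamma+\eta}$, the mean is therefore $O(r^p)$ for every $p$.

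For larger $t$, expand $\chi$ in its Fourier series. The multiplier of $\mathcal M_t$ is $m(t|\xi|)$, where
$$
m(u)=2J_1(u)/u=\sqrt{8/\pi}\;u^{-3/2}\big(\cos(u-3\pi/4)+o(1)\big)\qquad(u\to\infty). \tag{14}
$$
Hence
$$t^{-\alpha}|\mathcal M_tb(x)|\le Ct^{-\alpha}(\lambda t)^{-3/2}\le Cr^{\gamma(3+\alpha)-\alpha-\eta(3/2+\alpha)}.$$
The last exponent is positive for small $\eta$, which proves (13).

*Squares.* We have
$$
\mathcal M^\infty_tb(x)=\cos(\lambda x_1)\,\frac{\sin\lambda t}{\lambda t}\cdot\frac1{2t}\int_{-t}^t\chi\Big(\frac{x_2+s}r\Big)ds .
$$
Therefore
$$
|\mathcal M_t^\infty b(x)|\ge cr^\gamma\quad\text{for some }t\in[r,2r]. \tag{15}
$$

*Ellipses.* Let $N(z)^2=z^\top S^{-1}z$, where $S$ ranges over a compact set of positive definite matrices with $S_{12}\ne0$. Put $u_1=\sqrt{S_{11}}$ and $u_2=S_{12}/u_1$. The multiplier of $\mathcal M_t^N$ is $m(t\sqrt{\xi^\top S\xi})$. For $\xi=(\lambda,2\pi k/r)$, with $k$ fixed and $r\le t\le Cr$,
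$$t\sqrt{\xi^\top S\xi}=u_1\lambda t+2\pi ku_2t/r+o(1).$$
If $u_1\lambda t\in3\pi/4+2\pi\mathbb Z$, then (14) and dominated convergence in the Fourier series give
$$
(u_1\lambda t)^{3/2}\mathcal M_t^Nb(x)=\sqrt{\frac2\pi}\,\cos(\lambda x_1)\sum_\pm\chi\Big(\frac{x_2\pm u_2t}r\Big)+o(1).
$$
These values of $t$ have spacing $o(r)$, and $u_2\neq0$. For $C$ large enough, one of them makes the sum at least $1$. Thus, uniformly in $S$,
$$
|\mathcal M_t^Nb(x)|\ge cr^{3\gamma/2}\quad\text{for some }t\in[r,Cr]. \tag{16}
$$

*Construction of the density.* We define functions $b_j$, $j\ge2$, each continuous and locally constant on an open set of full measure. Put $a_2=1/4$ and $a_{j+1}=a_jr_j^2/4$, where the numbers $r_j<1/j$ are chosen successively.

At step $j$ take $\delta=4^{-j}$ and $\gamma=\gamma_j$, with $\gamma_j\downarrow\gamma_*$. Use the original axes if $j$ is odd, and the axes rotated by $\pi/4$ if $j$ is even. In these axes, consider the matrices with eigenvalues in $[1/j,j]$ and $|S_{12}|\ge1/j$. Choose $r=r_j$ so small that:

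- the supremum in (13) is at most $1$;
- the constants in (15) and (16) satisfy $a_jc\ge r_j^{1/j}$ and $\max(2,C)\le r_j^{-1/j}$;
- the balls in (15) and (16) lie in $B(x,r_j^{1/4})$;
- outside a subset of the square of area $4^{-j}$, all the $b_i$ with $i<j$ are constant on $B(x,r_j^{1/4})$.

Define $b_j(y)=b(H(y_1),H(y_2))$, where $H$ is a continuous Cantor staircase, locally constant on an open set of full measure. Take $H$ so close to the identity that $b_j$ vanishes on $B(x,\delta r_j/2)$ for good $x$ and
$$\|b_j-b\|_\infty\le(\delta r_j/2)^{2+\alpha}.$$
At good points we then have $b_j(x)=0$ and $|\mathcal M_tb_j(x)|\le2t^\alpha$ for all $t$.

Let $f$ be proportional to $1+\sum_ja_jb_j$ on the square. By the Borel–Cantelli lemma, almost every $x$ is good, and avoids the exceptional set of the last condition, at all but finitely many steps. At almost every $x$, each $b_j$ is also constant near $x$. So, for every large $J$,
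$$\limsup_{t\to0}t^{-\alpha}|e(x,t)|\le C\sum_{j\ge J}a_j.$$
Thus $e(x,t)=o(t^\alpha)$, and (i) follows from Lemma 2.6(a).

Now consider the radius $t_j=r_j^{1+o(1)}$ given by (15) or (16). At this radius the earlier terms contribute nothing to $e_N(x,t_j)$. The later terms, and the replacement of $b$ by $b_j$, contribute $O(r_j^2)$. Along odd $j$ we obtain
$$|e_\infty(x,t_j)|\ge t_j^{\gamma_*+o(1)}.$$
A non-scalar matrix $S$ has $S_{12}\ne0$ in at least one of the two systems of axes. Along the corresponding steps,
$$|e_N(x,t_j)|\ge t_j^{3\gamma_*/2+o(1)}.$$
Lemma 2.6(b) gives (ii) and (iii), because
$$
\frac{\gamma_*}{1+\gamma_*}=\frac\beta{3-\beta}\qquad\text{and}\qquad\frac{3\gamma_*/2}{1+3\gamma_*/2}=\frac{3\beta}{6-\beta}.\qquad\square
$$

**Proof of Theorem 2.5.** Let $W\not\equiv0$ be continuous, odd, $1$-periodic and bounded by $1$. Take it locally constant on an open set of full measure, and zero at distance at least $\delta$ from $\mathbb Z$. It has a primitive $V$ which also vanishes there. Put $b(y)=W(y_1)W(y_2)$.

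The integral of $b$ over $B_\infty(x,t)$ is an alternating sum of the four products $V(x_1\pm t)V(x_2\pm t)$. Suppose that $x_1+x_2$ and $x_1-x_2$ are both at distance at least $2\delta$ from $\mathbb Z$. Then all four products vanish, so
$$\mathcal M_t^\infty b(x)=0=b(x)\qquad\text{for every }t>0.$$

On the other hand, the convolution of $b$ with a standard gaussian density is real analytic and not identically zero. It is therefore non-zero almost everywhere. Its value at $x$ is a mixture of the disc means $\mathcal M_tb(x)$. Hence there is $c>0$ such that, outside a fraction $\delta$ of each period, $|\mathcal M_tb(x)|\ge c$ for some $t\in[c,1/c]$.

At step $j$ take $\delta=4^{-j}$ and $b_j=b(\cdot/r_j)$. Define $a_j$ and $f$ as before, choosing $r_j<1/j$ so that $a_jc\ge r_j^{1/j}$ and the last two conditions of the preceding construction hold for these discs.

At almost every $x$, all but finitely many $b_j$ have zero value and zero square means, and the remaining ones are constant near $x$. Thus $e_\infty(x,t)=0$ for small $t$. As before, $|e(x,t_j)|\ge t_j^{o(1)}$ along a sequence $t_j\to0$. Lemma 2.6 gives both assertions. □

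Two common choices of $k_n$ illustrate these results.

**The rule $k_n\approx\sqrt n$.** Almost everywhere on the set where it gives a Euclidean limit distribution, every norm admits all exponents below $1/5$. The value $1/5$ cannot be raised.

**The regularity index 2.** Almost everywhere on the set where $f(x)>0$ and (2) holds with $\alpha_x=2$, the Euclidean norm admits the exponent $2/3$ and every norm admits all exponents below $2/7$. This is sharp as well. In the first example take $\beta=2/3$ and add $|y|^2$ before normalizing. Then (2) holds almost everywhere on the square with $\alpha_x=2$, while $e_\infty$ changes only by a constant factor and a term $O(t^2)$.

We have not settled the endpoint $\beta'=\beta/(3-\beta)$, the exact exponent when only elliptic norms are considered, or the analogue of Theorem 2.2 in dimensions three and higher.

In practice, a number of neighbours justified by an estimated regularity index is tied to the norm and to the units in which that index was estimated. Unless the density is known to be smooth, the coordinates should be standardized before the index is estimated.
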